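# Roy's largest root and the law of the signal: Total positivity and the most detectable signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of Roy's largest root test is usually computed either for a Gaussian signal or for a signal of constant modulus. We ask which of the two is easier to detect at equal mean energy, and which signal is easiest of all. We answer both questions at fixed dimension and sample size, with known or estimated noise covariance. For complex data we show that the largest root is distributed exactly as the maximum of a null largest root and an independent passage time of a pure birth process. It follows that the derivative of the power in the signal energy is a strictly totally positive kernel. For real and complex data we show that the power has at most one inflection point in the energy. As applications, we prove that the complex Gaussian and constant modulus ROC curves cross exactly once, and that the most detectable signal has constant energy above an energy threshold and is on-off below it.

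## 1 Introduction

Let $Y=\mathbf v\mathbf s^\dagger+\Xi$ be an $m\times n$ data matrix, where $\mathbf v$ is a unit vector, $\Xi$ has i.i.d. $\mathcal{CN}(0,1)$ entries, and the signal $\mathbf s\in\mathbb C^n$ is independent of $\Xi$. Put $H=YY^\dagger$. In the *single-matrix* case, Roy's largest root $\ell_1$ is the largest eigenvalue of $H$. In the *double-matrix* case it is the largest eigenvalue of $E^{-1}H$, where $E\sim\mathcal{CW}_m(n_E,I)$ is independent of $Y$. By unitary invariance, the law of $\ell_1$ depends on the signal only through its energy $\Omega=\|\mathbf s\|^2$. The power of the test with threshold $x$ is therefore $\mathbb E P(\Omega,x)$, where
$$P(\omega,x)=\Pr(\ell_1>x\mid\Omega=\omega).$$
The five settings studied by Dharmawansa, Nadler and Shwartz [8] are listed in Table 1. Throughout, $\Gamma_a$ denotes a gamma variable with shape $a$ and scale one.

| Case | Matrices | Energy $\Omega$ | Application |
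|---|---|---|---|
| 1 | single | $\omega\Gamma_n/n$ | Gaussian signal, known noise covariance |
| 2 | single | $\omega$ | Constant modulus signal, Rician channel |
| 3 | double | $\omega\Gamma_n/n$ | Gaussian signal, estimated noise covariance |
| 4 | double | $\omega$ | Constant modulus signal, estimated noise covariance |
| 5 | double | $\frac{\rho^2}{1-\rho^2}\Gamma_{n+n_E}$ | One nonzero canonical correlation $\rho$ |

*Table 1: The five settings, described by the law of the signal energy.*

Each setting has a large literature. Exact formulas go back to Khatri [14] in the null case. Under alternatives they include those of Kang and Alouini [12] and, for two matrices, those in [4, 7, 20]. They take the form of determinants or series, from which comparisons between settings are hard to extract. That $P$ increases with $\omega$ is classical [6]; see also [22]. However, monotonicity does not compare two signals with the same mean energy.

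A second line of work approximates $\ell_1$ when the noise is small. It was begun by Johnstone and Nadler [11] for real data and extended to complex data in [8]. Johnstone and Nadler remark that their approximations bear on the detection of Gaussian versus constant modulus signals, but do not pursue the matter. For one sensor, the crossing of detection curves for fluctuating and steady targets is familiar in radar [21]. For $m=n=1$ with known noise variance, Öztürk, Dülek and Gezici [16] proved that the power is concave or convex-then-concave, and deduced when on-off signaling is optimal. We know of no corresponding result when $\min(m,n)\ge2$.

In this paper we settle the comparison for all $m$ and $n$. Section 2 gives an exact representation of $\ell_1$ in all five cases and derives a total positivity property from it. Section 3 determines the shape of $P$ as a function of $\omega$. Section 4 compares Gaussian with constant modulus signals and finds the most detectable signal. The propositions are proved in Appendix A and the auxiliary lemmas in Appendix B.

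Data are complex unless stated otherwise. For real data we take the noise entries, including those that generate $E$, to be $N(0,\frac12)$; this only rescales $\omega$ and $x$. We assume $n_E>m$ for complex data and $n_E>m+1$ for real data, so that $E^{-1}$ has a finite mean.

## 2 On the Exact Distribution of Roy's Largest Root

For a fixed $Y$ of full rank, the law of $\ell_1$ is unchanged by the transposition
$$(Y,m,n,n_E)\longmapsto(Y^\dagger,n,m,n_E+n-m).\tag{2.1}$$
This is clear for a single matrix. For two matrices, by symmetry take $n\le m$. Then $(Y^\dagger E^{-1}Y)^{-1}$ has the law of $(Y^\dagger Y)^{-1/2}\tilde E(Y^\dagger Y)^{-1/2}$, where $\tilde E$ is an $n\times n$ noise Wishart matrix with $n_E+n-m$ degrees of freedom ([15, Theorem 3.2.11], [8, Claim 2]).

In this section we may thus assume $m\le n$. We take $\mathbf v=\mathbf e_1$, put $r=m-1$ and $\alpha=n-m$, and define
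$$T=H_{11},\quad \kappa(u)=e^u\quad\text{(single)},\qquad T=\frac{H_{11}}{E_{11}},\quad\kappa(u)=(1+u)^{n_E-1}\quad\text{(double)}.$$
Given $\Omega$, the variable $T$ is a multiple of a noncentral $\chi^2$ or $F$ variable. For $1\le j\le r$ let
$$\psi_j(t)=\int_0^1z^{j-1}(1-z)^\alpha\kappa(tz)\,dz .$$
Write $W_j$ for the Wronskian of $\psi_1,\dots,\psi_j$ and $\tilde W_j$ for that of $\psi_1',\dots,\psi_j'$, with $W_0=\tilde W_0=1$. The rates
$$\mu_j(t)=\frac{\tilde W_j(t)\,W_{j-1}(t)}{W_j(t)\,\tilde W_{j-1}(t)}\tag{2.2}$$
are positive on $[0,\infty)$, by Lemma 1 below. They define a Markov chain $X_0<X_1<\dots<X_r$ through
$$\Pr(X_j>y\mid X_{j-1}=t)=\exp\Big(-\int_t^y\mu_j\Big),\qquad y\ge t.\tag{2.3}$$
These are the jump times of a pure birth process started at time $X_0$.

**Proposition 1.** *Let $X_0=T$. Let $Z$ be independent of the chain and distributed as the largest root in the absence of a signal, with parameters $(m-1,n-1)$ and the same $n_E$. Set $Z=0$ if $m=1$. Then, for every law of the signal,*
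$$(T,\ell_1)\overset d=\big(T,\ \max\{Z,X_{m-1}\}\big).\tag{2.4}$$

The signal enters only through the starting time $T$. Neither $Z$ nor the rates depend on it.

*Remark 1.* For a single matrix, Eq. (B.1) shows that $\mu_j(t)\to1$ as $t\to\infty$. For a strong signal, the $m-1$ waiting times are then nearly independent standard exponentials, and their sum is the $\frac12\chi^2_{2m-2}$ term in Propositions 1 and 2 of [8]. For two matrices $t\mu_j(t)\to n_E-j$. Then $T/X_r$ tends in law to a $\mathrm{Beta}(n_E-m+1,m-1)$ variable, which gives the leading $F$ term in Propositions 3 and 4 of [8].

*Remark 2.* For a single matrix with $m=n=2$, we have $\psi_1(t)=(e^t-1)/t$ and $\mu_1=\psi_1'/\psi_1$, so
$$\Pr(\ell_1\le x\mid T=t)=(1-e^{-x})\big(1-\psi_1(t)/\psi_1(x)\big),\qquad t<x.$$
Integrating against the null density $te^{-t}$ gives the classical formula $1-(x^2+2)e^{-x}+e^{-2x}$.

*Remark 3.* It is known that a spiked distribution function can be written as a null one times a correction factor; see Baik [1] and Baik and Wang [2]. Proposition 1 identifies such a factor as the distribution function of a passage time, and this is what yields the next result.

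### 2.1 On total positivity

Let $Q(\omega,x)=\partial_\omega P(\omega,x)$.

**Proposition 2.** *(a) The kernel $Q$ is strictly totally positive. That is, $\det[Q(\omega_i,x_j)]>0$ whenever $0<\omega_0<\dots<\omega_k$ and $0<x_0<\dots<x_k$.*

*(b) Let two signals have distinct energy distribution functions $G_1,G_2$ and powers $P_1(x),P_2(x)$. If $G_1-G_2$ changes sign $k$ times, then $P_2-P_1$ has at most $k$ zeros in $(0,\infty)$, counted with multiplicity. If it has $k$ zeros, its sign near $x=0$ is the first sign taken by $G_1-G_2$.*

The false alarm probability is a strictly decreasing function of $x$ alone. Hence two ROC curves of Roy's test meet, away from their endpoints, no more often than the two energy distribution functions cross.

## 3 On the shape of the power function

We now fix the threshold and vary the energy. Primes on $P$ denote derivatives in $\omega$.

**Proposition 3.** *For real or complex data and every $x>0$, we have $P'>0$, and there is a number $\omega_0(x)\in[0,\infty)$ such that*
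$$P''(\omega,x)>0\quad\text{for }0<\omega<\omega_0(x),\qquad P''(\omega,x)<0\quad\text{for }\omega>\omega_0(x).$$
*Moreover $\omega_0(x)\to\infty$ as $x\to\infty$. For complex data, $\omega_0$ is nondecreasing, and there is a critical threshold $x_c\in(0,\infty)$ such that $\omega_0(x)=0$ if and only if $x\le x_c$.*

*Remark 4.* For a single matrix with $m=n=1$, one has $x_c=2$. This is the critical false alarm probability $e^{-2}$ found in [16]. Some restriction on $n_E$ is needed: for $m=n=n_E=1$ the power is $1-\frac{x}{1+x}e^{-\omega/(1+x)}$, which is concave for every $x$.

## 4 Applications

### 4.1 Gaussian Versus Constant Modulus Signals

Fix $\nu>0$, let $U=\Gamma_\nu/\nu$, and put
$$D(\omega,x)=\mathbb EP(\omega U,x)-P(\omega,x).$$
For $\nu=n$, this is the power against a Gaussian signal minus the power against a constant modulus signal of the same mean energy. The choice $\nu=n+n_E$ compares cases 5 and 4.

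**Claim 1.** *(a) Let the data be real or complex. If $\omega_0(x)=0$, then $D(\omega,x)<0$ for all $\omega>0$. Otherwise there is a number $\omega_*(x)\in(0,\infty)$ such that $D>0$ for $0<\omega<\omega_*(x)$ and $D<0$ for $\omega>\omega_*(x)$.*

*(b) For complex data, $\omega_*$ is a continuous, strictly increasing bijection from $(x_c,\infty)$ onto $(0,\infty)$. Thus at every energy the two ROC curves cross exactly once. The Gaussian signal is easier to detect at false alarm probabilities below the crossing, and the constant modulus signal is easier above it.*

*Proof.* (a) If $\omega_0=0$, apply Jensen's inequality. Suppose $\omega_0>0$. By (A.1), $P''$ is bounded and analytic on $[0,\infty)$. Since $\mathbb EU=1$, Taylor's formula gives
$$D(\omega,x)=\omega\int_0^\infty P''(s,x)\,k(s/\omega)\,ds,\qquad k(u)=\min\{\mathbb E(u-U)_+,\ \mathbb E(U-u)_+\}.\tag{4.1}$$
The functions $(e^y-e^{y'})_+$ and $(e^{y'}-e^y)_+$ are log-concave in $(y,y')$, and $\log U$ has a log-concave density. Marginals of log-concave functions are log-concave [19], so $k(e^y)$ is log-concave in $y$.

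Hence for $\omega<\tilde\omega$ the ratio $R(s)=k(s/\tilde\omega)/k(s/\omega)$ is nondecreasing. It is not constant: $k$ has a unique maximum at $1$, so $R(\omega)<1<R(\tilde\omega)$. By Proposition 3,
$$\frac{D(\tilde\omega,x)}{\tilde\omega}-R(\omega_0)\frac{D(\omega,x)}{\omega}=\int_0^\infty P''(s,x)\,k(s/\omega)\,\big(R(s)-R(\omega_0)\big)\,ds<0 .$$
So once $D\le0$, it is negative at all larger energies.

It remains to show that both signs occur. As $s\to0$, $P''(s,x)\sim cs^j$ for some $c>0$ and $j\ge0$. By (4.1) and dominated convergence, $\omega^{-j-2}D\to c\int u^jk(u)\,du>0$ as $\omega\to0$. As $\omega\to\infty$, the miss probability $1-P(\omega,x)\le\Pr(T\le x\mid\Omega=\omega)$ decays exponentially. In contrast,
$$1-\mathbb EP(\omega U,x)\ge(1-P(1,x))\Pr(\omega U\le1),$$
and the right side has order $\omega^{-\nu}$. Thus $D<0$ for large $\omega$.

(b) Fix $\omega>0$ and let $G$ be the distribution function of $\omega U$. The function $\mathbf 1_{[\omega,\infty)}-G$ changes sign once, from $-$ to $+$. By Proposition 2(b), $D(\omega,\cdot)$ has at most one zero, and at such a zero it passes from negative to positive. It is negative for $x\le x_c$, by part (a).

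To see that it becomes positive, write
$$\frac{D(\omega,x)}{Q(\omega,x)}=\int_\omega^\infty\frac{Q(s,x)}{Q(\omega,x)}(1-G(s))\,ds-\int_0^\omega\frac{Q(s,x)}{Q(\omega,x)}G(s)\,ds .$$
Since $\omega U$ has mean $\omega$, the integrals $\int_\omega^\infty(1-G)$ and $\int_0^\omega G$ have a common value $I$. Choose $x_1$ with $\omega_0(x_1)>\omega$. As $Q(\cdot,x_1)$ increases strictly on $(0,\omega]$, the second term is less than $I$ at $x=x_1$. By Proposition 2(a) it decreases in $x$. For $x\ge x_1$ the first term is at least $\int_\omega^{\omega_0(x)}(1-G)$, which tends to $I$. Hence $D(\omega,x)>0$ for large $x$.

The zero set of $D$ is therefore the graph of a bijection $\omega_*:(x_c,\infty)\to(0,\infty)$. If $x'>x$, then $D(\omega_*(x),x')>0$, so $\omega_*(x')>\omega_*(x)$. An increasing bijection between intervals is continuous. ∎

*Remark 5.* Part (b) relies on Proposition 2, whose proof is specific to complex data. We do not know whether the two ROC curves cross only once for real data.

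### 4.2 The Most Detectable Signal

Now let the law of the signal be arbitrary, subject to $\mathbb E\Omega\le\omega$ for a given $\omega>0$. With Proposition 3 in hand, the time-sharing argument used for $m=n=1$ in [16] applies in every dimension.

**Claim 2.** *Let the data be real or complex, and fix $x$. Set $\omega_1=0$ if $\omega_0=0$. Otherwise let $\omega_1$ be the unique positive root of $sP'(s,x)=P(s,x)-P(0,x)$. The power is maximized by exactly one energy law:*

- *if $\omega\ge\omega_1$, by the constant $\Omega=\omega$;*
- *if $\omega<\omega_1$, by $\Omega=\omega_1$ with probability $\omega/\omega_1$ and $\Omega=0$ otherwise.*

*In particular, a Gaussian signal is never optimal.*

*Proof.* We suppress $x$. The function $\chi(s)=sP'(s)-P(s)+P(0)$ vanishes at $0$ and has derivative $sP''(s)$. It tends to $P(0)-1<0$, because $P'$ is integrable and eventually decreasing. So when $\omega_0>0$ it has a unique positive root $\omega_1$, and $\omega_1>\omega_0$.

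Let $L$ be the tangent line to $P$ at $s=\max(\omega,\omega_1)$. Strict concavity gives $L>P$ on $[\omega_0,\infty)\setminus\{s\}$. Also $L(0)-P(0)=-\chi(s)\ge0$, with equality only if $s=\omega_1$. Convexity then gives $L>P$ on $(0,\omega_0)$. Since $L$ has positive slope,
$$\mathbb EP(\Omega)\le L(\mathbb E\Omega)\le L(\omega).$$
Equality holds exactly when $\mathbb E\Omega=\omega$ and $P(\Omega)=L(\Omega)$ almost surely. These conditions single out the stated law. ∎

### 4.3 Rank-One Rician Channels with Shadowing

Regard $Y$ as a MIMO channel with unit scattered power per entry and a rank-one line-of-sight component of energy $\Omega$. Under maximal ratio transmission, the outage probability at normalized threshold $x$ is $1-\mathbb EP(\Omega,x)$; see [8, 12]. Suppose shadowing makes $\Omega$ gamma distributed without changing its mean. By Claim 1(b), for every antenna configuration there is exactly one threshold below which shadowing raises the outage probability and above which it lowers it.

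## A Proofs

We call a function or sequence *unimodal* if it has no three points at which the middle value is strictly below both outer values. We use three standard facts.

**(F1)** If a signed measure $\sigma$ changes sign $k$ times, then $\xi\mapsto\int e^{\xi y}\sigma(dy)$ changes sign at most $k$ times on any set where it converges absolutely. If it changes sign $k$ times, the signs come in the same order as those of $\sigma$ [13, Chapter 5, Theorem 3.1]. A change of variable covers the kernel $u^\xi$ and, with the order reversed, the kernel $e^{-\xi u}$.

**(F2)** If $f_0>0$ and $f/f_0$ is unimodal, then the ratio of the transforms of $f$ and $f_0$ under any of these kernels is unimodal. Indeed, by (F1) the transform of $f-cf_0$ cannot show the signs $+,-,+$.

**(F3)** A nonzero power series whose coefficients change sign $k$ times has at most $k$ positive zeros, with multiplicity, inside its interval of convergence [18, Part V].

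Take $\mathbf v=\mathbf e_1$. Multiplying $Y$ on the right by an independent Haar matrix does not change $H$. We may therefore assume that the first row of $Y$ is isotropic and independent of the other rows, which are pure noise.

Put $\varepsilon=1$ for complex data and $\varepsilon=\frac12$ for real data. Given $\Omega=\omega$, we have $H_{11}\sim\Gamma_{\varepsilon n+K}$ with $K\sim\mathrm{Poisson}(\omega)$. Let $F_i(x)$ be the probability that $\ell_1\le x$ when $H_{11}\sim\Gamma_{\varepsilon n+i}$, and let $g_i=F_i-F_{i+1}$. Then
$$Q(\omega,x)=\sum_{i\ge0}\frac{e^{-\omega}\omega^i}{i!}\,g_i(x),\qquad P''(\omega,x)=\sum_{i\ge0}\frac{e^{-\omega}\omega^i}{i!}\,\big(g_{i+1}(x)-g_i(x)\big).\tag{A.1}$$
Since $\ell_1\ge T$, we have $P(\omega,x)\to1$ as $\omega\to\infty$. We write $\theta=x/(1+x)$ and $F_Z(x)=\Pr(Z\le x)$.

Propositions 1 and 2 rest on two lemmas, in which $2\le m\le n$.

**Lemma 1.** *For $j\le r$, the functions $W_j$ and $\tilde W_j$ are positive on $[0,\infty)$. If $S\in\operatorname{span}(\psi_1,\dots,\psi_r)$ and $1-S$ has a zero of order at least $r$ at $x$, then $S(t)=\Pr(X_r>x\mid X_0=t)$ for $0\le t\le x$.*

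**Lemma 2.** *The conditional law of $\ell_1$ given $T$ is the same for every absolutely continuous isotropic law of the first row of $Y$. For $0<t<x$,*
$$\Pr(\ell_1\le x\mid T=t)=F_Z(x)\,(1-S(t)),$$
*where $S$ satisfies the hypotheses of Lemma 1.*

*Proof of Proposition 1.* For $m=1$ we have $\ell_1=T$. For $m\ge2$, the lemmas give
$$\Pr(\ell_1\le x\mid T=t)=F_Z(x)\Pr(X_r\le x\mid X_0=t)$$
for $t<x$, and both sides vanish for $t>x$. Letting $x\to\infty$ also shows that $X_r$ is almost surely finite. ∎

*Proof of Proposition 2.* Let $M_j(x)=\int_0^x\mu_j$. By (2.3), the distribution function of $X_j$ is obtained from that of $X_{j-1}$ by the operator
$$J_jf(x)=e^{-M_j(x)}\int_0^x\mu_j(u)e^{M_j(u)}f(u)\,du .$$
The two lemmas thus give $g_i=F_Z\cdot J_r\cdots J_1\pi_i$, where $\pi_i(x)=\Pr(T\le x\mid K=i)-\Pr(T\le x\mid K=i+1)$. Explicitly,
$$\pi_i(x)=\frac{e^{-x}x^{n+i}}{(n+i)!}\quad\text{(single)},\qquad\pi_i(x)=\binom{n+n_E+i-1}{n+i}\theta^{n+i}(1-\theta)^{n_E}\quad\text{(double)}.$$

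Let $(c_i)$ be a bounded nonzero sequence with $k$ sign changes. By (F3), $\sum c_i\pi_i$ has at most $k$ zeros in $(0,\infty)$. Near $0$ it has the sign of the first nonzero $c_i$. The function $e^{M_j}J_jf$ vanishes at $0$, and its derivative is a positive analytic multiple of $f$. By Rolle's theorem, $J_j$ does not increase the number of positive zeros, and it clearly preserves the sign near $0$. We conclude that
$$\textstyle\sum_i c_ig_i\ \text{ has at most $k$ positive zeros, and near $0$ has the sign of the first nonzero }c_i.\tag{A.2}$$

Let $\sigma\neq0$ be a signed measure on $(0,\infty)$ with $k$ sign changes, which has either finite support or a bounded density. By (A.1),
$$\int Q(\omega,x)\,\sigma(d\omega)=\sum_ic_ig_i(x),\qquad c_i=\int\frac{e^{-\omega}\omega^i}{i!}\,\sigma(d\omega).$$
The $c_i$ are bounded, and not all zero by uniqueness of Laplace transforms. By (F1) and (A.2), the integral has at most $k$ zeros in $x$. If it has $k$, then $(c_i)$ changes sign exactly $k$ times, so the sign near $0$ is the first sign of $\sigma$.

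Part (b) follows, since $P_2(x)-P_1(x)=\int Q(\omega,x)(G_1-G_2)(\omega)\,d\omega$.

For part (a), use induction on $k$ and expand the determinant along the column containing $x_0$. This expresses it as $\int Q(\omega,x_0)\sigma(d\omega)$, where $\sigma$ has $k+1$ atoms of alternating signs, the first positive. As a function of $x_0$ it vanishes at $x_1,\dots,x_k$. It is therefore positive for $x_0<x_1$. ∎

Proposition 3 needs two further lemmas. They hold for real and complex data and all $m,n\ge1$, with $x$ fixed. The first is a form of the recursion behind the bidiagonal models of [9, 10], which Bloemendal and Virág [3] applied to spiked matrices.

**Lemma 3.** *There is a random variable $V=V(m,n,n_E)\ge0$ such that $\Pr(\ell_1<x\mid H_{11}=h)=\Pr(V>h)$ for $h>0$. For $m=1$, we may take $V=x$ (single) or $V=x\Gamma_b$ (double), where $b=\varepsilon n_E$. For $m\ge2$, we may take*
$$V=x\Big(1-\frac{\Gamma_a}{V^*}\Big)_+\quad\text{(single)},\qquad V=x\Gamma_b\,\frac{(V^*-\Gamma_a)_+}{V^*+x\Gamma_a}\quad\text{(double)}.$$
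*Here $a=\varepsilon(m-1)$ and $V^*=V(n,m-1,n_E+n-m)$, the variables on the right are independent, and $V=0$ if $V^*=0$.*

**Lemma 4.** *Unless $V\equiv x$, the law of $V$ restricted to $(0,\infty)$ is nonzero and has a unimodal density.*

*Proof of Proposition 3.* By Lemma 3,
$$g_i=\frac{\mathbb E\big[V^{\varepsilon n+i}e^{-V}\big]}{\Gamma(\varepsilon n+i+1)}>0,$$
so $P'>0$. The sequence $(g_i)$ is unimodal. This is immediate if $V\equiv x$. Otherwise it follows from Lemma 4 and (F2), with kernel $u^i$ and $f_0(u)=u^{\varepsilon n}e^{-u}$.

Hence no negative difference $g_{i+1}-g_i$ precedes a positive one. Some difference is negative, since $\sum g_i\le1$. If none is positive, then $P''<0$ on $(0,\infty)$. Otherwise, by (A.1) and (F3), $P''$ is positive for small $\omega>0$ and has at most one positive zero, which is simple. That zero exists because $P$ is bounded and increasing. This defines $\omega_0(x)$.

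Suppose that $\omega_0(x)\le M$ along a sequence $x\to\infty$. Concavity on $[M,\infty)$ gives
$$P(M+1,x)\ge \frac{P(2x,x)}{2x-M}\ge\frac{\Pr(T>x\mid\Omega=2x)}{2x-M}.$$
The last numerator stays bounded away from zero, because $H_{11}/x\to2$ in probability. On the other hand, $\ell_1$ is at most $\operatorname{tr}H$ or $\operatorname{tr}(E^{-1}H)$, so it has finite mean when $\Omega=M+1$. Then $xP(M+1,x)\to0$, a contradiction.

For complex data, Proposition 2(a) shows that $P''/P'=\partial_\omega\log Q$ is nondecreasing in $x$. Hence so is $\omega_0$. By (A.2), $g_1<g_0$ for small $x$, so $\omega_0(x)=0$ there. Thus $x_c=\sup\{x:\omega_0(x)=0\}$ lies in $(0,\infty)$. Finally $\omega_0(x_c)=0$, because a limit of concave functions is concave. ∎

## B Proof of the auxiliary lemmas

*Proof of Lemma 1.* Put $\zeta=z$ (single) or $\zeta=z/(1+tz)$ (double), and let $\kappa_l=\kappa^{(l)}(0)$, which is positive for $l\le r$. Then $z^l\kappa^{(l)}(tz)=\kappa_l\zeta^l\kappa(tz)$. With $\Delta$ denoting the Vandermonde determinant, Andréief's identity gives
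$$W_j=\frac{\kappa_0\cdots\kappa_{j-1}}{j!}\int d\eta_j,\qquad\tilde W_j=\frac{\kappa_1\cdots\kappa_j}{j!}\int\zeta_1\cdots\zeta_j\,d\eta_j,\tag{B.1}$$
where $d\eta_j=\Delta(z)\Delta(\zeta)\prod_{i\le j}(1-z_i)^\alpha\kappa(tz_i)\,dz_i$ on $[0,1]^j$. Since $\zeta$ increases with $z$, both Wronskians are positive.

We next use a factorization in the manner of Pólya [17]. Writing $W(\cdot)$ for a Wronskian, define
$$L_jf=\frac{W(\psi_1,\dots,\psi_j,f)}{W(\psi_1,\dots,\psi_j,1)},\qquad L_0f=f .$$
The denominator equals $(-1)^j\tilde W_j$. The operator $L_j$ has order $j$ and leading coefficient $(-1)^jW_j/\tilde W_j$. It annihilates $\psi_1,\dots,\psi_j$ and fixes the constant $1$.

The function $\phi=L_{j-1}\psi_j=\pm W_j/\tilde W_{j-1}$ has no zeros. The operator
$$f\longmapsto(\phi'/\phi)L_{j-1}f-(L_{j-1}f)'$$
also has order $j$ and annihilates $\psi_1,\dots,\psi_j$. Since $W_j\ne0$, it equals a function times $L_j$. Comparing leading coefficients shows that this function is $\mu_j$. Taking $f=1$ shows that $\phi'/\phi=\mu_j$. Therefore
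$$(L_{j-1}f)'=\mu_j\,(L_{j-1}f-L_jf).$$

Put $S_j=L_jS$. Then $S_r=0$. For $j<r$ we have $S_j(x)=1$, because $1-S$ vanishes to order $r$ at $x$. Solving the last equation backwards from $x$ gives
$$S_{j-1}(t)=e^{-\int_t^x\mu_j}+\int_t^x\mu_j(u)\,e^{-\int_t^u\mu_j}\,S_j(u)\,du .$$
By downward induction, $S_j(t)=\Pr(X_r>x\mid X_j=t)$ for $t\le x$. Take $j=0$. ∎

*Proof of Lemma 2.* **Reduction to the null law.** For a single matrix, set
$$B=H,\qquad y=t,\qquad \bar y=x,\qquad w(y)=y^\alpha e^{-y}.$$
For two matrices, write $H+E=CC^\dagger$ with $C$ the lower triangular Cholesky factor, and set
$$B=C^{-1}H(C^\dagger)^{-1},\qquad y=\frac t{1+t},\qquad\bar y=\theta,\qquad w(y)=y^\alpha(1-y)^{n_E-m}.$$
In both cases $T=t$ means $B_{11}=y$, and $\ell_1\le x$ means $\lambda_{\max}(B)\le\bar y$.

Under the null law, $B$ is unitarily invariant, with eigenvalue density proportional to $\Delta(\lambda)^2\prod w(\lambda_i)$. For two matrices it is also independent of $H+E$. These standard facts follow by substituting $H=CBC^\dagger$ and $E=C(I-B)C^\dagger$ in the Wishart densities.

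Changing the isotropic law of the first row multiplies the null density by a function of $H_{11}$. For two matrices $H_{11}=(H+E)_{11}B_{11}$, and we may integrate out $H+E$. So in both cases the density of $B$ is multiplied by a function of $B_{11}$, which leaves the law of $B$ given $B_{11}$ unchanged. We may thus work under the null law. There $B_{11}$ has density proportional to
$$w_r(y)=y^{\alpha+r}\varpi(y),\qquad\varpi(y)=e^{-y}\ \text{ (single)},\qquad \varpi(y)=(1-y)^{n_E-1}\ \text{ (double)}.$$

**An integral formula.** Given the eigenvalues, $B_{11}$ is their average with weights uniform on the simplex. Its conditional density is the B-spline [5]
$$r\sum_i\frac{(y-\lambda_i)_+^{r-1}}{\prod_{j\ne i}(\lambda_j-\lambda_i)}=r\sum_i\frac{(\lambda_i-y)_+^{r-1}}{\prod_{j\ne i}(\lambda_i-\lambda_j)}.$$
Write $\Phi(t,x)=\Pr(\ell_1\le x\mid T=t)$. Integrating over $\lambda\in[0,\bar y]^m$ and using symmetry, we obtain for $0<y<\bar y$
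$$w_r(y)\Phi(t,x)=c\int_0^y(y-u)^{r-1}q(u)w(u)\,du=(-1)^rc\int_y^{\bar y}(u-y)^{r-1}q(u)w(u)\,du.\tag{B.2}$$
Here $c$ does not depend on $t$ or $x$, and $q$ is the polynomial
$$q(u)=\int_{[0,\bar y]^r}\Delta(\lambda)^2\prod_{j=1}^r(\lambda_j-u)\,w(\lambda_j)\,d\lambda_j .$$
The second form in (B.2) shows that $\Phi(t,x)=O((x-t)^r)$ as $t\uparrow x$.

The first form shows that $w_r\Phi$ belongs to the $(r+1)$-dimensional space $\mathcal V$ of $r$-fold integrals from $0$ of functions $pw$, where $p$ is a polynomial of degree at most $r$. Define a linear functional $\Lambda$ on $\mathcal V$ as the coefficient of $u^r$ in $p$ (single), or as $p(1)$ (double).

**A basis of $\mathcal V$.** By Leibniz's rule, $w_r\in\mathcal V$ and $\Lambda(w_r)\ne0$. The span of the $\psi_j$ is also spanned by
$$\hat\psi_j(t)=\int_0^1(1-z)^{\alpha+j-1}\kappa(tz)\,dz,\qquad1\le j\le r.$$
The substitution $u=y(1-z)$ gives
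$$w_r(y)\hat\psi_j(t)=y^{r-j}\int_0^yu^{\alpha+j-1}\varpi(u)\,du .$$
This function vanishes to order at least $r$ at $0$. Its $r$th derivative is a linear combination of the terms
$$y^{r-j-i}\,\frac{d^{\,r-i-1}}{dy^{r-i-1}}\big[y^{\alpha+j-1}\varpi(y)\big],\qquad0\le i\le r-j .$$
Each term is a polynomial of degree at most $r-i-1$, multiplied by $w(y)$ (single) or by $(1-y)^{i+1}w(y)$ (double). Hence $w_r\psi_j\in\mathcal V$ and $\Lambda(w_r\psi_j)=0$ for every $j$.

Since $\tilde W_r>0$, the functions $1,\psi_1,\dots,\psi_r$ are linearly independent. Their products with $w_r$ thus form a basis of $\mathcal V$, and
$$\Phi(t,x)=c_0(x)+\sum_{j=1}^rc_j(x)\psi_j(t),\qquad c_0(x)=\frac{\Lambda(w_r\Phi)}{\Lambda(w_r)} .$$

**The constant term.** By the formula for $q$, the coefficient $c_0(x)$ is a constant multiple of
$$\int_{[0,\bar y]^r}\Delta(\lambda)^2\prod_j w(\lambda_j)\,d\lambda\quad\text{(single)},\qquad\int_{[0,\bar y]^r}\Delta(\lambda)^2\prod_j(1-\lambda_j)w(\lambda_j)\,d\lambda\quad\text{(double)}.$$
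The integrands are proportional to the null eigenvalue densities for parameters $(m-1,n-1,n_E)$. So $c_0$ is a constant multiple of $F_Z$.

As $x\to\infty$, we have $\Phi(t,x)\to1$ for every $t$. In a finite-dimensional function space, pointwise convergence implies convergence of coefficients. Hence $c_0(x)\to1$, and $c_0=F_Z$. The function $S=-\sum_{j\ge1}c_j\psi_j/c_0$ has the required properties. ∎

*Proof of Lemma 3.* The case $m=1$ is immediate. Let $m\ge2$ and consider two matrices. Rotate the samples so that the first row of each data matrix has only one nonzero entry. Then
$$H=\begin{pmatrix}h&\sqrt h\,\xi^\dagger\\ \sqrt h\,\xi&\xi\xi^\dagger+\Xi_1\Xi_1^\dagger\end{pmatrix},\qquad E=\begin{pmatrix}e&\sqrt e\,\eta^\dagger\\ \sqrt e\,\eta&\eta\eta^\dagger+E_1\end{pmatrix}.$$
Here $e\sim\Gamma_b$, the vectors $\xi,\eta$ and the $(m-1)\times(n-1)$ matrix $\Xi_1$ are pure noise, and $E_1$ is Wishart with $n_E-1$ degrees of freedom. All of these are independent.

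Now $\ell_1<x$ if and only if $xE-H$ is positive definite. Equivalently, $xe>h$ and the Schur complement
$$xE_1-\Xi_1\Xi_1^\dagger-c\,\zeta\zeta^\dagger,\qquad c=\frac{x(e+h)}{xe-h},\qquad\zeta=\frac{\sqrt h\,\eta-\sqrt e\,\xi}{\sqrt{e+h}},$$
is positive definite. The vector $\zeta$ is pure noise and independent of $e$.

The last condition says that the largest root for the data matrix $[\sqrt c\,\zeta,\ \Xi_1]$ and the noise matrix $E_1$ is less than $x$. By (2.1), this is the model $(n,m-1,n_E+n-m)$ with an isotropic first row of squared length $c\|\zeta\|^2$, where $\|\zeta\|^2\sim\Gamma_a$. Hence
$$\Pr(\ell_1<x\mid H_{11}=h)=\Pr(xe>h,\ c\,\Gamma_a<V^*).$$
Solving the inequalities for $h$ gives the stated formula. For a single matrix, the same argument applies to $xI-H$, with $\zeta=\xi$ and $c=x/(x-h)$. ∎

*Proof of Lemma 4.* We prove a stronger statement by induction on $m+n$. Let $\mathcal U$ be the class of positive smooth functions $f$ on an interval such that $e^{\tau u}f(u)$ is unimodal for every $\tau\ge0$. We use the following observation.

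$(\ast)$ *If $f\in\mathcal U$ and $\varphi$ is positive, smooth, nondecreasing and log-concave, then $\varphi f$ is unimodal.*

Indeed, suppose $(\varphi f)'$ is negative at $u_1$ and positive at some $u_2>u_1$. Then the same holds for $(e^{\tau u}f)'$ with $\tau=\varphi'(u_1)/\varphi(u_1)$, a contradiction.

**Single matrix.** We show that for $m\ge2$ the density of $V$ on $(0,x)$ belongs to $\mathcal U$. Let $f_A$ be the density on $(0,\infty)$ of $A=\Gamma_a/V^*$. Since $V=x(1-A)_+$, it suffices to show that $e^{-\tau s}f_A(s)$ is unimodal for every $\tau\ge0$.

If $V^*\equiv x$, this function is a multiple of a gamma density. Otherwise $V^*$ has a density $f^*\in\mathcal U$ on $(0,x)$, and
$$\Gamma(a)\,e^{-\tau s}f_A(s)=s^{a-1}\int_0^x(u+\tau)^{a-2}e^{-s(u+\tau)}\,\varphi(u)f^*(u)\,du,\qquad\varphi(u)=u^a(u+\tau)^{2-a}.$$
For $a\le1$ the right side decreases in $s$. For $a>1$, note that
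$$\frac{\varphi'(u)}{\varphi(u)}=\frac{a\tau}{u(u+\tau)}+\frac2{u+\tau}$$
is positive and decreasing. By $(\ast)$, $\varphi f^*$ is unimodal, and it remains so when extended by zero. Apply (F2) in the variable $\sigma=u+\tau$ with $f_0(\sigma)=\sigma^{a-2}$, whose Laplace transform is $\Gamma(a-1)s^{1-a}$.

**Two matrices.** We show that the density $f$ of $V/x$ on $(0,\infty)$ belongs to $\mathcal U$, and that $e^uf(u)$ is nondecreasing. This holds for $m=1$, since $b\ge1$.

Let $m\ge2$, and assume both properties for the density $f^*$ of $V^*/x$. The recursion preserves $n_E-m$, and our standing assumption gives $b\ge a+1$ and $b\ge2$. Lemma 3 can be written as
$$\frac Vx=\Gamma_b\Big(1-\frac A\theta\Big)_+,\qquad A=\frac{\Gamma_a}{\Gamma_a+V^*/x}.$$

We first study the density $f_A$ of $A$ on $(0,1)$. With $z=s/(1+s)$,
$$\Gamma(a)\,z^{-\delta}f_A(z)=s^{a-1-\delta}(1+s)^{2+\delta}\int_0^\infty u^ae^{-su}f^*(u)\,du.\tag{B.3}$$
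For $\delta=a-1$, the right side is a constant times the mean of $e^uf^*(u)$ at $u=\Gamma_{a+1}/(1+s)$. So it is nonincreasing, and the same then holds for every $\delta\ge a-1$.

For $0\le\delta<a-1$, put
$$f_1(u)=\int_0^1(1-y)^{a-2-\delta}y^{1+\delta}e^{-uy}\,dy .$$
This function is decreasing and log-convex, so $f^*/f_1$ is unimodal by $(\ast)$. Moreover $u^af_1(u)$ is the convolution of $u^{a-2-\delta}$ and $u^{1+\delta}e^{-u}$. Its Laplace transform is therefore a constant times $s^{-(a-1-\delta)}(1+s)^{-(2+\delta)}$. By (F2), the function (B.3) is unimodal.

Let $p$ be the density of $1-A/\theta$ on $(0,1)$. We have shown that
$$(1-y)^{-\delta}p(y)\ \text{ is unimodal for }\delta\ge0\text{ and nondecreasing for }\delta\ge a-1.\tag{B.4}$$

Now let $0\le\tau\le1$. In $\Gamma(b)f(u)=u^{b-1}\int_0^1y^{-b}e^{-u/y}p(y)\,dy$, substitute $\sigma=1/y-\tau$ to get
$$\Gamma(b)\,e^{\tau u}f(u)=u^{b-1}\int_{1-\tau}^\infty\sigma^{b-2}e^{-u\sigma}\,\big[(1-\tau y)^{2-b}p(y)\big]\,d\sigma,\qquad y=\frac1{\sigma+\tau}.\tag{B.5}$$
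As a function of $v=-\log(1-y)$, the density $p$ belongs to $\mathcal U$, by (B.4). The factor $(1-\tau y)^{2-b}=(1-\tau+\tau e^{-v})^{2-b}$ is nondecreasing and log-concave in $v$, because $b\ge2$. By $(\ast)$, the bracket in (B.5) is unimodal. Extending it by zero and applying (F2) with $f_0(\sigma)=\sigma^{b-2}$ shows that $e^{\tau u}f(u)$ is unimodal.

For $\tau=1$, the bracket is nonincreasing in $\sigma$, by (B.4) with $\delta=b-2\ge a-1$. The right side of (B.5) is a constant times the mean of the bracket at $\sigma=\Gamma_{b-1}/u$. Hence $e^uf(u)$ is nondecreasing, and so is $e^{\tau u}f(u)$ for every $\tau>1$. This completes the induction. ∎
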